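\documentclass[letterpaper,11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Learning MNLs from the fewest slates]{Learning a mixture of multinomial logits from the fewest slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many different slates must be offered in order to recover a mixture of $k$ multinomial logits (MNL) over $n$ items from its choice probabilities.
For a generic mixture and $n \ge k+3$, the answer does not depend on $n$.
It is $k+1$ if the mixing weights are known or $k=2$, and it is $k+2$ otherwise.
The last slate is not explained by counting parameters: a parity argument shows that $k+1$ slates can leave a second solution however they are chosen.
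We also find the number of slates needed to recover every mixture of two MNLs over $n \ge 12$ items.
It is $n$ if the mixture is known to be uniform, and $n+1$ otherwise.
All upper bounds use explicit fixed slates, and all lower bounds allow adaptive choices.
\end{abstract}

\maketitle

%-------------------------------------------------------------------------------------------------
\section{Introduction}

\quad The subject of this paper is the number of choice experiments needed to recover a mixture of multinomial logits.
A seller who wants to learn the tastes of a population offers a set of items, called a {\em slate}, and records the market share of each item.
More customers can often be had by waiting, but each new slate is a new experiment that has to be set up \cite{YMZ26}.
Mixtures of multinomial logits are a standard model for such data \cite{Luce, Train09}, and they are rich enough to approximate all random utility models \cite{MT00}.

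\quad Let $[n] := \{1,\ldots,n\}$, and write $x(T) := \sum_{i \in T} x_i$ for $x \in \R^n$ and $T \subseteq [n]$.
A {\em $k$-MNL} is a pair $\mathcal{A} = (\mu, A)$.
Here $\mu \in \R^k$ is a positive probability vector of {\em mixing weights}, and $A = (a_{ri})$ is a positive $k \times n$ matrix whose rows $a_1,\ldots,a_k$ each sum to one.
From a non-empty slate $T$, item $i$ is chosen with probability
\begin{equation}
\label{eq:model}
D_T(i) := \sum_{r=1}^k \mu_r \frac{a_{ri}}{a_r(T)}, \qquad i \in T.
\end{equation}
Two $k$-MNLs are regarded as the same if they have the same mixing measure $\sum_r \mu_r \delta_{a_r}$.
A family $\mathcal{T}$ of slates {\em determines} $\mathcal{A}$ if no other $k$-MNL has the same $D_T$ for all $T \in \mathcal{T}$.
When we say that $\mu$ is {\em known}, we fix an arbitrary $\mu$ and consider only mixtures with these mixing weights.
A property is {\em generic} if it holds outside a proper algebraic subset of the parameter space.

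\quad Our starting point is the work of Tang \cite{Tang20} on $2$-MNLs with known $\mu$.
Earlier work had relied on small slates.
Tang used instead the full slate and the slates which omit one item, and reduced the problem to quartic equations.
His algorithm reads $3n + \mathcal{O}(1)$ probabilities from about $n$ slates.
On closer inspection, however, his argument for generic identifiability needs only four of these slates, however large $n$ is.
This suggests counting slates, and leads to two problems:
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
{\em Generic mixtures}: What is the least number of slates that determine a generic $k$-MNL?
\item[(ii)]
{\em Arbitrary mixtures}: What is the least number of slates that determine every $2$-MNL?
\end{enumerate}

\quad Our first result answers (i) for any number of components.

\begin{theorem}
\label{thm:generic}
Let $k \ge 2$ and $n \ge k+3$, and put
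\begin{equation*}
m := \begin{cases} k+1 & \mbox{if $\mu$ is known, or if $k = 2$,} \\ k+2 & \mbox{if $\mu$ is unknown and $k \ge 3$.} \end{cases}
\end{equation*}
\begin{itemize}[itemsep = 3 pt]
\item[(i)]
The $m$ slates $[n],\, [n]\setminus\{1\}, \ldots, [n] \setminus \{m-1\}$ determine a generic $k$-MNL.
It suffices to read $k(n-1)+1$ of their choice probabilities if $\mu$ is known, and $kn+3$ if it is not.
\item[(ii)]
There is a non-empty open set of $k$-MNLs, none of which is determined by any family of $m-1$ slates.
\end{itemize}
\end{theorem}

\quad In part (i) only the true mixture is generic, and its competitors are arbitrary.
The numbers of probabilities read should be compared with the numbers of free parameters, which are $k(n-1)$ and $kn-1$.
In part (ii) one open set serves for all families, so choosing the slates adaptively does not help.
If $\mu$ is unknown and $n \ge 2k$, then $k+1$ slates already reduce almost every mixture to finitely many candidates (see Section \ref{sc4}).
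So the necessity of $k+2$ slates cannot come from a dimension count.
One has to produce a second solution which is real and positive.

\quad The answer to (ii) is very different from the three slates of the generic case.

\begin{theorem}
\label{thm:every}
Let $n \ge 12$.
The least number of slates that determine every $2$-MNL is
\begin{itemize}[itemsep = 3 pt]
\item $n$, if $\mu$ is known and equal to $(1/2,1/2)$;
\item $n+1$, if $\mu$ is known and different from $(1/2,1/2)$, or if $\mu$ is unknown.
\end{itemize}
The upper bounds are attained by fixed families, and the lower bounds hold for deterministic adaptive algorithms.
\end{theorem}

\quad Thus passing from a uniform to an arbitrary mixture of two MNLs costs exactly one slate.
The slates of sizes $n$ and $n-1$ are $n+1$ in number, but they do not determine every $2$-MNL.
We repair this family by altering it on twelve items.

\quad The proofs rest on three ideas:
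\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
For two components, suitable coordinates turn each informative slate into one value of a monic quadratic.
This quadratic takes the place of Tang's quartics, and it also yields the mixing weights.
\item[(ii)]
For $k$ components, the probabilities of the first few items leave finitely many solutions.
One further item forces any two solutions to differ by a linear map, and the last slate forces this map to be a permutation.
\item[(iii)]
When the components are close to each other, the equations given by $k+1$ slates degenerate to a moment problem.
For $k \ge 3$ this problem has an even number of solutions, because a simplex with three or more vertices is never centrally symmetric.
\end{enumerate}

\quad We end with some related work; the closest results are stated in Section \ref{sc2}.
The number of slates has been studied for other choice models.
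Blanchet et al. \cite{BGG16} recover a Markov chain choice model from the $n+1$ largest slates, and Yu et al. \cite{YMZ26} show that the nests of a nested logit model require an order of $\log n$ slates.
Zhao et al. \cite{ZPX16} prove generic identifiability with many components from the richer data of complete rankings.
The low rank structure which we use in Section \ref{sc4} is also the basis of the estimator of Conlon et al. \cite{CMS} for second-choice data.

\quad Section \ref{sc2} recalls earlier results and two standard tools.
Section \ref{sc3} treats two components and proves Theorem \ref{thm:every}.
Sections \ref{sc4} and \ref{sc5} prove the two parts of Theorem \ref{thm:generic}, and Section \ref{sc6} lists open problems.

%-------------------------------------------------------------------------------------------------
\section{Preliminaries and comparison with existing results}
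\label{sc2}

\quad Rescaling a row of $A$ does not change \eqref{eq:model}, so we sometimes specify a mixture by unnormalized rows.
We write $A_i \in \R^k$ for the $i$-th column of $A$, and $\one$ for a vector of ones.
The following results are recalled for comparison only.

\begin{theorem}
\label{thm:known}
Consider $2$-MNLs over $[n]$.
\begin{itemize}[itemsep = 3 pt]
\item[(i)]
\textup{(Chierichetti et al. \cite{CKT18})}
For $n \ge 3$ and known $\mu = (1/2,1/2)$, every mixture is determined by $\mathcal{O}(n)$ adaptive or $\mathcal{O}(n^2)$ non-adaptive slates of sizes $2$ and $3$.
With slates of size $\ell$, one needs $\Omega(n/\ell)$ of them.
\item[(ii)]
\textup{(Tang \cite{Tang20})}
For $n \ge 3$ and known $\mu$, a generic mixture is determined by the slates of sizes $n$ and $n-1$.
\item[(iii)]
\textup{(Zhao and Xia \cite{ZX19})}
For $n \ge 4$ and unknown $\mu$, every mixture is determined by the slates of sizes $2$, $3$ and $4$.
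\item[(iv)]
\textup{(Zhang et al. \cite{ZZLL22})}
For unknown $\mu$, a generic mixture is determined by the slates of size $2$ if $n \ge 5$, and by those of size $3$ if $n \ge 4$.
\end{itemize}
\end{theorem}

\quad Theorem \ref{thm:generic} extends (ii) to all $k$ and to unknown $\mu$, with the optimal number of slates.
In the setting of (ii) it reads $2n-1$ probabilities, one more than the number of parameters.
The lower bound in (i) says nothing about slates of size comparable to $n$.
Theorem \ref{thm:every} shows that the cost remains linear with such slates, and gives its exact value.

\quad Our first tool is the use of algebraically independent coordinates, as is customary in rigidity theory \cite{Con05}.

\begin{lemma}
\label{lem:alg}
Let $\F \subset \R$ be a countable field.
Call $x \in \R^N$ {\em free} if its coordinates are algebraically independent over $\F$.
\begin{itemize}[itemsep = 3 pt]
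\item[(i)]
Let $\Phi$ be a rational map on $\R^N$ with coefficients in $\F$, whose differential is injective at some point.
If $x$ is free and $\Phi(x') = \Phi(x)$, then the coordinates of $x'$ are algebraic over $\F(x)$.
\item[(ii)]
A semialgebraic set defined over $\F$ which has no free point lies in a proper algebraic subset of $\R^N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Jacobian criterion, $\F(\Phi(x))$ has transcendence degree $N$ over $\F$.
It is contained in $\F(x')$, whose transcendence degree is at most $N$.
So $x'$ is algebraic over $\F(\Phi(x)) \subseteq \F(x)$.

(ii) The set is described by the signs of finitely many nonzero polynomials over $\F$.
If it contained a point where none of them vanishes, it would contain an open set, and hence a free point.
\end{proof}

\quad The second tool is the {\em degree modulo $2$}.
Let $f$ be a smooth proper map from a $d$-dimensional manifold without boundary to $\R^d$.
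Then the parity of $|f^{-1}(y)|$ is the same for all regular values $y$, and it does not change if $f$ is smoothly altered on a compact set.
See \cite[Section 4]{Milnor}, where the proof for compact manifolds applies equally to proper maps.

%-------------------------------------------------------------------------------------------------
\section{Slates for a $2$-MNL}
\label{sc3}

\quad In this section $k = 2$.
Put $w := \mu_1 a_1 + \mu_2 a_2 = D_{[n]}$.
We can write
\begin{equation}
\label{eq:param}
a_{ri} = w_i (1 + t_r \sigma_i), \qquad \sum_{i=1}^n w_i \sigma_i = 0, \qquad \mu_1 t_1 + \mu_2 t_2 = 0, \qquad t_1 t_2 < 0,
\end{equation}
for instance with $\sigma_i = (a_{1i} - a_{2i})/w_i$ and $(t_1,t_2) = (\mu_2, -\mu_1)$.
We may replace $(\sigma, t)$ by $(c\sigma, t/c)$ for any $c \ne 0$.
Since $\mu_1 = t_2/(t_2 - t_1)$, the mixture is specified by $w$, $\sigma$ and the monic quadratic
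\begin{equation*}
q(s) := (s + 1/t_1)(s + 1/t_2).
\end{equation*}
Let $s_T := \sum_{i \in T} w_i \sigma_i / w(T)$, so that $a_r(T) = w(T)(1 + t_r s_T)$ and $q(s_T) \ne 0$.
For $i \in T$,
\begin{equation}
\label{eq:R}
R_T(i) := \frac{w(T) D_T(i)}{w_i} - 1 = (\sigma_i - s_T) \sum_{r=1}^2 \frac{\mu_r t_r}{1 + t_r s_T} = (\sigma_i - s_T) \frac{s_T}{q(s_T)}.
\end{equation}
We call $T$ {\em active} if $R_T$ is not identically zero.
By \eqref{eq:R}, this happens if and only if $s_T \ne 0$ and $\sigma$ is not constant on $T$.
Note that $R_T$ depends only on $D_{[n]}$ and $D_T$.

\begin{lemma}
\label{lem:line}
Suppose that two $2$-MNLs $\mathcal{A}$, $\mathcal{A}'$ agree on a family $\mathcal{T}$ containing $[n]$.
Put $x_i := (\sigma_i, \sigma_i') \in \R^2$.
\begin{itemize}[itemsep = 3 pt]
\item[(i)]
If $T \in \mathcal{T}$ is active, then the affine hull of $\{x_i : i \in T\}$ is a line $L_T$ parallel to neither axis.
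\item[(ii)]
Suppose that $x_1, \ldots, x_n$ are collinear.
If $\mathcal{T}$ has two active slates with different values of $s_T$, then $\mathcal{A}$ and $\mathcal{A}'$ are the same.
If both mixtures are uniform, one active slate is enough.
\end{itemize}
\end{lemma}

\begin{proof}
On an active slate, the non-constant function $R_T = R'_T$ is an affine function of $\sigma$, and also of $\sigma'$.
This gives (i).
In (ii), the common line is some $L_T$, and it contains $\sum_i w_i x_i = 0$.
So $\sigma'$ is a nonzero multiple of $\sigma$, and we may assume $\sigma' = \sigma$.
Then \eqref{eq:R} gives $q(s_T) = q'(s_T)$ for each active $T$, where $q'$ is the quadratic of $\mathcal{A}'$.
Two values determine a monic quadratic.
In the uniform case $q(s) = s^2 - 1/t_1^2$, and one value suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(i) ($k=2$, $\mu$ unknown)]
Let $T_j := [n] \setminus \{j\}$, so that $s_{T_j} = -w_j\sigma_j/(1-w_j)$.
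Generically $\sigma_3 \ne \sigma_4$, and the numbers $0, s_{T_1}, s_{T_2}$ are distinct.
Then $T_1$ and $T_2$ are active.
The lines $L_{T_1}$ and $L_{T_2}$ coincide, since both contain the distinct points $x_3$ and $x_4$.
So Lemma \ref{lem:line}(ii) applies.
The argument uses $D_{T_2}$ only at the items $1, 3, 4$, so it reads $(n-1)+(n-2)+3 = 2n$ probabilities.
\end{proof}

\quad We turn to arbitrary mixtures, and let $n \ge 12$.
Let $\mathcal{B}$ consist of the six sets
\begin{equation}
\label{eq:gadget}
\{1,2\}, \quad \{2,3\}, \quad \{3,4\}, \quad \{4,5\}, \quad \{1,5,6\}, \quad \{6\},
\end{equation}
their six translates by $6$, and the singletons $\{13\}, \ldots, \{n\}$.
Our $n+1$ slates are $[n]$ and the complements of the members of $\mathcal{B}$.
We need four properties.
\begin{enumerate}[itemsep = 3 pt]
\item[(P1)]
The indicator vectors $1_B$, $B \in \mathcal{B}$, form a basis of $\R^n$, and $\one = \sum_B \gamma_B 1_B$ with all $\gamma_B > 0$.
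\item[(P2)]
Among any three members, two are disjoint.
\item[(P3)]
The members disjoint from a given member include a disjoint pair and a strictly nested pair.
\item[(P4)]
For any two members there is a third disjoint from both, and no three members cover $[n]$.
\end{enumerate}
For (P1), each of the items $1, \ldots, 6$ lies in exactly two of the sets \eqref{eq:gadget}.
If $y(B) = 0$ for these six sets, then $y_6 = 0$ and $y_1 = -y_2 = y_3 = -y_4 = y_5 = -y_1$, so $y_1 = \cdots = y_6 = 0$.
The intersection graph of \eqref{eq:gadget} is a pentagon with a pendant edge, which gives (P2).
For (P3), use a copy of \eqref{eq:gadget} to which the given member does not belong.
Finally, each member has at most three items and meets at most three other members, which gives (P4).

\begin{proof}[Proof of Theorem \ref{thm:every}]
We start with the upper bound $n+1$, for unknown $\mu$.
Let $\mathcal{A}$ and $\mathcal{A}'$ agree on the above slates.
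If $\sigma = \sigma' = 0$, both are the single MNL $w$, so assume otherwise.
Put $v_i := w_i \sigma_i$ and $v_i' := w_i \sigma_i'$.
Call $B \in \mathcal{B}$ active if its complement is, and note that
\begin{equation}
\label{eq:sB}
s_{[n] \setminus B} = -\frac{v(B)}{1 - w(B)}.
\end{equation}

\quad {\em Claim: if two disjoint members $B_1, B_2$ are active, then $x_1, \ldots, x_n$ are collinear.}
Suppose not.
The complements of $B_1$ and $B_2$ cover $[n]$, so their lines $L_1$ and $L_2$ differ.
Hence all $x_i$ with $i \notin B_1 \cup B_2$ equal the intersection point $x$ of these lines.
If $x = 0$, then $\R^2 = L_1 \oplus L_2$.
The vectors $\sum_{i \in B_1} w_i x_i \in L_2$ and $\sum_{i \in B_2} w_i x_i \in L_1$ add up to zero, so both vanish.
Thus $v(B_1) = 0$, although $B_1$ is active.
If $x \ne 0$, we may assume by symmetry that its first coordinate is nonzero.
Take $B_3$ disjoint from $B_1$ and $B_2$, so that $v(B_3) \ne 0$.
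By (P4) some item lies outside $B_1 \cup B_2 \cup B_3$, so deleting $B_3$ does not change the set of points $x_i$.
Hence $B_3$ is active, and all the points are collinear by Lemma \ref{lem:line}(i).
This contradiction proves the claim.

\quad {\em Case 1: one of $\sigma, \sigma'$, say $\sigma$, equals a constant $c \ne 0$ outside some $B \in \mathcal{B}$.}
Since $v([n]) = 0$, $\sigma$ takes another value on $B$.
So every member $B'$ disjoint from $B$ is active, with $v(B') = c\, w(B')$.
By (P3) and the claim, the points are collinear.
By (P3) and \eqref{eq:sB}, two active slates have different values of $s_T$.
Now Lemma \ref{lem:line}(ii) applies.

\quad {\em Case 2: otherwise.}
In this case $B$ is active if and only if $v(B) \ne 0$, and if and only if $v'(B) \ne 0$.
Say $v \ne 0$.
By (P1), the numbers $v(B)$ are not all zero, and
\begin{equation}
\label{eq:balance}
\sum_B \gamma_B v(B) = 0 = \sum_B \gamma_B v'(B).
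\end{equation}
So there are two active members whose values \eqref{eq:sB} have opposite signs.
If no other member is active, then \eqref{eq:balance} and (P1) show that $v'$ is proportional to $v$, so the points are collinear.
If a third member is active, they are collinear by (P2) and the claim.
Again Lemma \ref{lem:line}(ii) applies.

\quad For uniform mixtures take instead $\mathcal{B} = \{\{1\}, \ldots, \{n-1\}\}$, which gives $n$ slates.
Property (P4) still holds, and so does the claim.
In Case 1 there are two disjoint active members.
In Case 2 some member is active, because $v \ne 0$ and $v([n]) = 0$.
If $\{j\}$ is the only one, then $v$ and $v'$ are both multiples of $1_{\{j\}} - 1_{\{n\}}$; otherwise the claim applies.
So the points are always collinear and some slate is active, which suffices by Lemma \ref{lem:line}(ii).

\quad Now we prove the lower bounds.
Fix $\mu$, and consider an adaptive algorithm which uses $n$ slates.
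Answer its first $n-1$ queries by uniform distributions; this fixes its slates $T_1, \ldots, T_n$.
Choose $\sigma \ne 0$ with $\sigma(T_j) = 0$ for all $j < n$.
Such a $\sigma$ is not constant, so different small values of $t$ give non-proportional positive vectors $\one + t\sigma$.
For small $\tau$, let $\mathcal{A}_\tau$ have the unnormalized rows $\one + \tau \mu_2 \sigma$ and $\one - \tau \mu_1 \sigma$.
The computation in \eqref{eq:R} gives, with $s := \sigma(T)/|T|$,
\begin{equation*}
|T| D_T(i) - 1 = -\mu_1 \mu_2\, s\, (\sigma_i - s) f_s(\tau), \qquad f_s(\tau) := \frac{\tau^2}{(1 + \tau \mu_2 s)(1 - \tau \mu_1 s)}.
\end{equation*}
So all the $\mathcal{A}_\tau$ give uniform distributions on $T_1, \ldots, T_{n-1}$, and $n-1$ slates never suffice.
For $s = \sigma(T_n)/|T_n|$, the function $f_s$ has a strict local minimum at $0$.
Hence there are small $\tau > 0 > \tau'$ for which $\mathcal{A}_\tau$ and $\mathcal{A}_{\tau'}$ agree on $T_n$ too.
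The component $\one + t\sigma$ with $t > 0$ has mixing weight $\mu_1$ in $\mathcal{A}_\tau$, and $\mu_2$ in $\mathcal{A}_{\tau'}$.
So the two mixtures differ when $\mu_1 \ne \mu_2$.
\end{proof}

\quad The nested pairs are what the slates of sizes $n$ and $n-1$ lack.
If $w$ is uniform and $\sigma_2 = \cdots = \sigma_n$, all active slates of these sizes have the same $s_T$, and they reveal only one value of $q$.
This is the example behind \cite[Theorem 1]{ZX19}.

%-------------------------------------------------------------------------------------------------
\section{Learning a $k$-MNL from $k+1$ or $k+2$ slates}
\label{sc4}

\quad In this section, $p := k$ if $\mu$ is known, and $p := k+1$ if $\mu$ is unknown.
We only use that $n \ge p+2$.
The slates are $T_0 := [n]$ and $T_j := [n] \setminus \{j\}$ for $j \in [p]$.
Define the $(p+1) \times k$ matrix $U$ by $U_{jr} := \mu_r / a_r(T_j)$.
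Then
\begin{equation*}
D_{T_j}(i) = (UA)_{ji} \qquad \mbox{for } i \ne j,
\end{equation*}
and the $p$ entries $(UA)_{jj}$ are not observed.
With $\phi(x) := x/(1-x)$, put
\begin{equation*}
w_i := (UA)_{0i} = \sum_{r} \mu_r a_{ri}, \qquad P_{ji} := (UA)_{ji} - w_i = \sum_r \mu_r \phi(a_{rj}) a_{ri}.
\end{equation*}
We consider two rational maps, in which $\mu$ is a constant when it is known:
\begin{align*}
\Phi(\mu, A_1, \ldots, A_p) &:= \big(w_i,\, P_{ji} : i, j \in [p],\ i \ne j\big), \\
\Psi(\mu, A_1, \ldots, A_{p-1}) &:= \big(w_i,\, P_{ji} : i, j \in [p-1]\big).
\end{align*}
For $k = p = 2$, prescribing $\Phi$ is the $(a_1,a_2,b_1,b_2)$-system of \cite{Tang20}.
The map $\Psi$ involves one item fewer, but includes the unobserved entries $P_{jj}$.

\begin{lemma}
\label{lem:jac}
Each of $\Phi$ and $\Psi$ has an injective differential at some point.
\end{lemma}

\begin{proof}
Take $\mu$ positive, $a_{ri} = \delta_{ri}/2$ for $i \le k$, and $a_{r,k+1} = 1/4$.
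Consider a tangent vector in the kernel.
If $i, j \le k$ are distinct items which occur in the map, then
\begin{equation*}
0 = dP_{ji} = \mu_j\, da_{ji} + \tfrac12 \mu_i\, da_{ij}, \qquad 0 = dP_{ij} = \mu_i\, da_{ij} + \tfrac12 \mu_j\, da_{ji},
\end{equation*}
so $da_{ij} = da_{ji} = 0$.

\quad Let $\mu$ be known.
For $\Phi$, the remaining coordinates vanish because $dw_j = \mu_j\, da_{jj}$.
For $\Psi$ and $j \le k-1$, we have $dP_{jj} = \mu_j\, d(a_{jj}\phi(a_{jj}))$, so $da_{jj} = 0$.
Then $dw_j = \mu_k\, da_{kj}$, so $da_{kj} = 0$.

\quad Let $\mu$ be unknown, and $j \le k$.
For both maps $d(\mu_j a_{jj}) = dw_j = 0$.
For $\Psi$, the equation $dP_{jj} = d(\mu_j a_{jj} \phi(a_{jj})) = 0$ gives $da_{jj} = 0$.
For $\Phi$, the equations
\begin{equation*}
dP_{k+1,j} = d\big(\mu_j a_{jj}\, \phi(a_{j,k+1})\big) = 0, \qquad dP_{j,k+1} = d\Big(\mu_j a_{jj} \frac{a_{j,k+1}}{1 - a_{jj}}\Big) = 0
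\end{equation*}
give first $da_{j,k+1} = 0$, and then $da_{jj} = 0$.
In both cases $d\mu_j = 0$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(i) (remaining cases)]
We read all observable entries of the first $p+1$ columns of $UA$, and the rows $0, \ldots, k-1$ of the columns $p+2, \ldots, n-1$.
These are $p^2 + p + 1 + k(n-p-2)$ numbers, that is $k(n-1)+1$ if $p = k$ and $kn+3$ if $p = k+1$.
Since each $D_{T_j}$ sums to one, they also give the rows $0, \ldots, k-1$ of column $n$.
So every column is known in at least $k$ rows, and column $p+1$ is known in full.

\quad Let $\F := \mathbb{Q}(\mu)$ if $\mu$ is known, and $\F := \mathbb{Q}$ otherwise.
As coordinates we take the $a_{ri}$ with $i < n$, together with $\mu_1, \ldots, \mu_{k-1}$ if $\mu$ is unknown.
By the Tarski--Seidenberg theorem, the mixtures not determined by the above numbers form a semialgebraic set defined over $\F$.
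By Lemma \ref{lem:alg}(ii), it suffices to treat a free $(\mu, A)$.
In this case any $k$ rows of $U$ are linearly independent, because row $0$ is $\mu$ and the other entries are algebraically independent over $\F(\mu)$.
Let $(\mu', A')$ be any $k$-MNL giving the same numbers, and let $U'$ be its matrix.

\quad {\em Step 1: the two solutions differ by a linear map.}
Let $\mathbb{K}$ be the field of real numbers algebraic over $\F(\mu, A_1, \ldots, A_p)$.
The two mixtures have the same value of $\Phi$.
By Lemmas \ref{lem:alg}(i) and \ref{lem:jac}, the entries of $U'$ lie in $\mathbb{K}$.
So the left kernel of $U'$ has a basis with entries in $\mathbb{K}$.
For a row vector $y$ in this basis,
\begin{equation*}
(yU) A_{p+1} = y U' A'_{p+1} = 0.
\end{equation*}
The entries of $yU$ lie in $\mathbb{K}$, while those of $A_{p+1}$ are algebraically independent over $\mathbb{K}$, as $p+1 < n$.
Hence $yU = 0$.
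Thus the column space of $U$ is contained in that of $U'$, and $U = U'g$ for a $k \times k$ matrix $g$.
This matrix is invertible, since $U$ has rank $k$.

\quad For each item $i$, the vector $U'(A_i' - gA_i) = U'A_i' - UA_i$ vanishes in at least $k$ rows.
Any $k$ rows of $U' = Ug^{-1}$ are independent, so $A_i' = gA_i$.
Since the rows of $A$ and $A'$ sum to one, we obtain
\begin{equation}
\label{eq:g}
A' = gA, \qquad g\one = \one, \qquad U'A' = UA.
\end{equation}

\quad {\em Step 2: the linear map is a permutation.}
Let $\mathbb{K}_0$ be the field of real numbers algebraic over $\F(\mu, A_1, \ldots, A_{p-1})$.
By \eqref{eq:g}, the two mixtures have the same value of $\Psi$.
So the entries of $\mu', A_1', \ldots, A_{p-1}'$ lie in $\mathbb{K}_0$.
The same holds for $g$, because it maps the basis $\one, A_1, \ldots, A_{k-1}$ to $\one, A_1', \ldots, A_{k-1}'$.
Put $z := \one - A_p$, so that $\one - A_p' = gz$.
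Row $p$ of $U = U'g$ reads
\begin{equation}
\label{eq:poles}
\frac{\mu_r}{z_r} = \sum_{s=1}^k \frac{\mu_s' g_{sr}}{(gz)_s}, \qquad r \in [k].
\end{equation}
The entries of $z$ are algebraically independent over $\mathbb{K}_0$, so \eqref{eq:poles} is an identity of rational functions of $z$.
The left side has a pole along $z_r = 0$.
Hence, for each $r$, some row of $g$ is a multiple of the $r$-th unit vector.
Together with $g\one = \one$, this shows that $g$ is a permutation matrix.
Row $0$ of $U = U'g$ and the equation $A' = gA$ now say that $(\mu', A')$ is a relabeling of $(\mu, A)$.
\end{proof}

\quad We add two comments.
First, omitting a single item has a small effect on the market shares, but one may omit instead any $p$ disjoint non-empty blocks which leave out at least two items of $[n]$.
Merging each block into one item and applying the above proof recovers $U$, after which each column of $A$ solves $k$ linear equations.

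\quad Second, let $\mu$ be unknown and $n \ge 2k$, and use only $T_0, \ldots, T_k$.
For a free mixture, the fully observed columns $k+1, \ldots, 2k$ of $UA$ span the column space of $U$.
So \eqref{eq:g} holds again, and $\Psi$ is determined.
By Lemma \ref{lem:alg}(i), the set of solutions is countable, and being semialgebraic, it is finite.
We show next that for $k \ge 3$ it can contain more than one mixture.

%-------------------------------------------------------------------------------------------------
\section{Non-identifiability from fewer slates}
\label{sc5}

\quad This section proves Theorem \ref{thm:generic}(ii).
We call a family of slates {\em independent} if its indicator vectors are linearly independent.
Counting dimensions settles everything except independent families of $k+1$ slates.

\begin{lemma}
\label{lem:count}
Let $k \ge 2$.
Suppose that either \textup{(a)} $|\mathcal{T}| = k$, or \textup{(b)} $\mu$ is unknown, $|\mathcal{T}| = k+1$ and $\mathcal{T}$ is not independent.
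Then there is a dense open set of $k$-MNLs, none of which is determined by $\mathcal{T}$.
\end{lemma}

\begin{proof}
Let $\delta$ be the dimension of the image of the map $\mathcal{A} \mapsto (D_T)_{T \in \mathcal{T}}$.
Its differential has rank $\delta$ on a dense open set.
By the constant rank theorem, it suffices to show that $\delta$ is less than the number of parameters.
In case (a), $\delta \le (n-1) + (k-1)(n-2) < k(n-1)$.

\quad In case (b), let $d_i$ be the number of slates containing $i$, and let $c$ be the number of items with $d_i = k+1$.
We claim that $c = 0$ or some $d_i < k$.
Otherwise the complements of the slates are disjoint and do not cover $[n]$.
A relation $\sum_T \alpha_T 1_T = 0$ then gives $\sum_T \alpha_T = 0$, and $\alpha_T = 0$ for every $T \ne [n]$.
So $\mathcal{T}$ would be independent.

\quad The arrays $(\lambda_T D_T(i))_{T \in \mathcal{T}, i \in T}$, with arbitrary $\lambda_T > 0$, form a set of dimension $\delta + k + 1$.
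In each of them, the $(k+1) \times c$ block of the common items has rank at most $k$.
This is a condition of codimension $\max(c-k, 0)$.
Therefore
\begin{equation*}
\delta + k + 1 \le \sum_i d_i - \max(c-k,0) = \sum_i \min(d_i, k) + \min(c,k) \le kn + k - 1,
\end{equation*}
where the last step uses the claim.
So $\delta < kn - 1$.
\end{proof}

\quad From now on $k \ge 3$.
Let $\mathcal{M}$ be the set of pairs $(\mu, \xi)$, where $\mu$ is a positive probability vector and $\xi$ is a real $k \times k$ matrix with $\mu^{\top} \xi = 0$.
It is a connected manifold of dimension $k^2 - 1$.
We view $(\mu,\xi)$ as a centered random vector $Y \in \R^k$, equal to row $r$ of $\xi$ with probability $\mu_r$.
For small $\epsilon$, put
\begin{equation*}
G^{\epsilon}_{ij} := \E\, \frac{Y_i Y_j}{1 + \epsilon Y_i}, \qquad K^{\epsilon}_{ij} := \E\, \frac{Y_i Y_j (Y_j - Y_i)}{(1 + \epsilon Y_i)(1 + \epsilon Y_j)},
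\end{equation*}
so that
\begin{equation}
\label{eq:GK}
G^\epsilon_{ij} - G^\epsilon_{ji} = \epsilon K^\epsilon_{ij}.
\end{equation}
Let $M_\epsilon(\mu,\xi) \in \R^{k^2-1}$ list the $G^\epsilon_{ij}$ with $i \le j$ and $(i,j) \ne (k,k)$, and the $K^\epsilon_{ij}$ with $i < j$.
The matrix $\xi$ is singular, and $\ker \xi \subseteq \ker G^\epsilon$.
So the omitted entry $G^\epsilon_{kk}$ is a smooth function of the other entries of $G^\epsilon$, as long as the leading $(k-1) \times (k-1)$ block is invertible.
Let $\mathcal{M}^\circ \subset \mathcal{M}$ be the open set of full measure on which this block is invertible for the covariance matrix $\Sigma := G^0$.
We write $K := (K^0_{ij})_{i<j}$.

\quad We describe the set $\mathcal{N}_\Sigma$ of points of $\mathcal{M}^\circ$ with a given covariance $\Sigma$.
Write $\Sigma_{ij} = \langle v_i, v_j \rangle$, where $v_1, \ldots, v_k \in \R^{k-1}$ and the first $k-1$ of them form a basis.
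The points of $\mathcal{N}_\Sigma$ are given uniquely by $\xi_{rj} = \langle z_r, v_j \rangle$, where $z_r \in \R^{k-1}$ satisfy $\sum_r \mu_r z_r = 0$ and $\sum_r \mu_r z_r z_r^\top = I$.
Equivalently, the matrix with rows
\begin{equation*}
(\rho_r, \ell_r) := \sqrt{\mu_r}\,(1, z_r), \qquad r \in [k],
\end{equation*}
is orthogonal.
Thus $\mathcal{N}_\Sigma$ is a submanifold of $\mathcal{M}^\circ$, diffeomorphic to the set $O^+$ of orthogonal $k \times k$ matrices with positive first column.
Its dimension is $\binom{k}{2}$, which is the number of components of $K$.

\begin{lemma}
\label{lem:proper}
For almost every $(\mu, \xi) \in \mathcal{M}^\circ$, with covariance $\Sigma$, the map $K: \mathcal{N}_\Sigma \to \R^{\binom{k}{2}}$ is proper.
\end{lemma}

\begin{proof}
Put $y_r := (\langle \ell_r, v_j \rangle)_{j \in [k]} \in \R^k$, and let $y_r^2$ be its entrywise square.
Then
\begin{equation*}
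K = \sum_{r=1}^k \rho_r^{-1}\, y_r \wedge y_r^2.
\end{equation*}
Suppose that $K$ stays bounded along a sequence which leaves every compact subset of $O^+$.
Then $\rho_{\min} := \min_r \rho_r \to 0$.
Passing to a subsequence, we may assume that the orthogonal matrices converge, and that $\rho_{\min}/\rho_r \to c_r \in [0,1]$.
Relabel so that $c_1 = 1$, and $c_r > 0$ exactly for $r \le h$.
For $r \le h$ we have $\rho_r \to 0$.
So the limits $\ell_1, \ldots, \ell_h$ are orthonormal in $\R^{k-1}$, and the limits $y_1, \ldots, y_h$ are linearly independent.
Multiplying $K$ by $\rho_{\min}$ gives in the limit
\begin{equation*}
\sum_{r=1}^h y_r \wedge (c_r y_r^2) = 0.
\end{equation*}
By Cartan's lemma in exterior algebra, $c_r y_r^2 = \sum_{s \le h} S_{rs} y_s$ for a symmetric $h \times h$ matrix $S$.
In other words, for each $j$ the vector $u = (\langle \ell_r, v_j \rangle)_{r \le h}$ solves
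\begin{equation}
\label{eq:quad}
c_r u_r^2 = (Su)_r, \qquad r \le h.
\end{equation}
For given $(c,S)$ this system has finitely many solutions, because its quotient algebra is spanned by the square-free monomials.

\quad Consequently $(v_1, \ldots, v_k)$ is specified, up to finitely many choices, by the orthonormal frame $(\ell_1, \ldots, \ell_h)$, the numbers $c_2, \ldots, c_h$, the matrix $S$, and the components of the $v_j$ orthogonal to the frame.
So it lies in a semialgebraic set of dimension at most
\begin{equation*}
\left[ h(k-1) - \binom{h+1}{2} \right] + (h-1) + \binom{h+1}{2} + k(k-1-h) = k(k-1) - 1.
\end{equation*}
Taking the union over $1 \le h \le k-1$, the tuples $(v_j) \in \R^{k(k-1)}$ for which properness fails form a set with empty interior.
The map which sends $(v_j)$ and a matrix in $O^+$ to $(\mu,\xi)$ is a continuous surjection onto $\mathcal{M}^\circ$.
Hence the points of $\mathcal{M}^\circ$ for which properness fails also form a set with empty interior.
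This set is semialgebraic, so it has measure zero.
\end{proof}

\begin{lemma}
\label{lem:twin}
For almost every $(\mu, \xi) \in \mathcal{M}^\circ$, there is $(\mu', \xi') \in \mathcal{M}^\circ$, not a row permutation of $(\mu,\xi)$, such that $M_0(\mu',\xi') = M_0(\mu,\xi)$ and $dM_0$ is invertible at $(\mu',\xi')$.
\end{lemma}

\begin{proof}
We first check that $dM_0$ is invertible at the point $\mu_r = 1/k$, $\xi_{rj} = \delta_{rj} - 1/k$ of $\mathcal{M}^\circ$.
Put $Z := Y + \one/k$.
A tangent vector in the kernel annihilates $K$ and all moments of order at most two.
Hence it annihilates $\E Z_i Z_j (Z_j - Z_i)$.
For $i \ne j$,
\begin{equation*}
k\, d\E Z_i Z_j = d\xi_{ji} + d\xi_{ij}, \qquad k\, d\E Z_i Z_j (Z_j - Z_i) = d\xi_{ji} - d\xi_{ij},
\end{equation*}
so $d\xi_{ij} = 0$.
Then $d\E Z_j = d\mu_j + d\xi_{jj}/k$ and $d\E Z_j^2 = d\mu_j + 2\, d\xi_{jj}/k$, so the tangent vector is zero.
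By analyticity, $M_0$ is a local diffeomorphism almost everywhere.
With Sard's theorem, it follows that $M_0(\mu,\xi)$ is a regular value of $M_0$ for almost every $(\mu,\xi)$.
Fix such a point which also satisfies Lemma \ref{lem:proper}.

\quad Row permutations act freely on $\mathcal{N}_\Sigma$, so the quotient $\mathcal{I}$ is a manifold, and $K: \mathcal{I} \to \R^{\binom{k}{2}}$ is proper.
The other components of $M_0$ are constant on $\mathcal{N}_\Sigma$, so $K(\mu,\xi)$ is a regular value of this map.
It remains to show that its degree modulo $2$ is zero, since then the fiber through $(\mu,\xi)$ has a second point.

\quad The involution $\iota: \xi \mapsto -\xi$ acts on $\mathcal{I}$, and $K \circ \iota = -K$.
It has no fixed point.
Indeed, $z_1, \ldots, z_k$ are affinely independent, and the barycentric coordinates of the origin are $\mu_1, \ldots, \mu_k > 0$.
At a fixed point we would have $0 = (z_1 + z_r)/2$ for some $r$, which is impossible for $k \ge 3$.

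\quad Therefore we can choose compactly supported smooth functions $\chi_1, \ldots, \chi_N$ on $\mathcal{I}$, with $\chi_l \circ \iota = -\chi_l$, which have no common zero on the compact set $\{|K| \le 1\}$.
For small vectors $b_1, \ldots, b_N \in \R^{\binom{k}{2}}$, all zeros of $K_b := K + \sum_l \chi_l b_l$ lie in $\{|K| < 1\}$.
There the map $(x, b) \mapsto K_b(x)$ is a submersion.
By parametric transversality, $0$ is a regular value of $K_b$ for almost every small $b$.
The zeros of $K_b$ are paired by $\iota$, so their number is even.
Since $K_b = K$ outside a compact set, the degree of $K$ modulo $2$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(ii)]
There are finitely many families of slates.
So if $m = k+1$, the result follows from Lemma \ref{lem:count}(a).
Let $\mu$ be unknown and $k \ge 3$.
By Lemma \ref{lem:count}(b), it suffices to find a non-empty open set of mixtures, none of which is determined by an independent family of $k+1$ slates.

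\quad Consider the mixtures with mixing weights $\mu$ and unnormalized rows $\one + \epsilon \zeta_r$, where $\zeta \in \R^{k \times n}$ and $\epsilon$ is small.
Fix an independent family $T_0, \ldots, T_k$, and rescale the rows so that $a_r(T_0) = 1$.
For $j \in [k]$ and $\epsilon \ne 0$, define $\lambda_j$ and $\xi_{rj}$ by
\begin{equation}
\label{eq:xi}
\lambda_j := \sum_r \mu_r a_r(T_j), \qquad a_r(T_j) = \lambda_j (1 + \epsilon \xi_{rj}).
\end{equation}
Then $(\mu,\xi) \in \mathcal{M}$.
As a function of $(\mu, \zeta, \epsilon)$ it extends smoothly to $\epsilon = 0$, where
\begin{equation*}
\xi_{rj} = \eta_{rj} - \sum_s \mu_s \eta_{sj}, \qquad \eta_{rj} := \frac{\zeta_r(T_j)}{|T_j|} - \frac{\zeta_r(T_0)}{|T_0|}.
\end{equation*}
By independence, the linear map $\zeta \mapsto \eta$ is onto.
So at $\epsilon = 0$, the map $(\mu,\zeta) \mapsto (\mu,\xi)$ is a submersion.
We can therefore choose one point $(\mu^0, \zeta^0)$ whose image lies in $\mathcal{M}^\circ$ and satisfies Lemma \ref{lem:twin}, for all independent families at once.

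\quad By the implicit function theorem, for $(\mu,\zeta,\epsilon)$ near $(\mu^0,\zeta^0,0)$ there is $(\mu',\xi') \in \mathcal{M}^\circ$, depending continuously on $(\mu,\zeta,\epsilon)$, with
\begin{equation*}
M_\epsilon(\mu',\xi') = M_\epsilon(\mu,\xi).
\end{equation*}
On a small enough neighborhood it is not a row permutation of $(\mu,\xi)$, and the leading block of $G^\epsilon$ is invertible.
By \eqref{eq:GK} and the remarks after it, the two points have the same matrix $G^\epsilon$.
This matrix has rank $k-1$, so $\ker \xi = \ker G^\epsilon = \ker \xi'$.
The vector $\one$ and the first $k-1$ columns of $\xi$ form a basis of $\R^k$.
Hence there is a unique matrix $g$, continuous in $(\mu,\zeta,\epsilon)$, such that
\begin{equation*}
g\one = \one, \qquad g\xi = \xi'.
\end{equation*}

\quad Put $A' := gA$.
At $\epsilon = 0$ all entries of $A$, and hence of $A'$, equal $1/|T_0|$.
So $A'$ is positive on a smaller neighborhood, and $(\mu', A')$ is a $k$-MNL with unnormalized rows.
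By \eqref{eq:xi},
\begin{equation*}
a_r'(T_0) = 1, \qquad a_r'(T_j) = \lambda_j(1 + \epsilon \xi'_{rj}).
\end{equation*}
For $\epsilon \ne 0$, the law of $Y$ is thus determined by the mixing measure through \eqref{eq:xi}, for both mixtures.
So $(\mu',A')$ is different from $(\mu,A)$.

\quad We check that they agree on $T_0, \ldots, T_k$.
As before, let $U_{jr} := \mu_r/a_r(T_j)$.
Since $\E Y = 0$, we have $(U\one)_0 = 1$ and $(U\xi)_{0l} = 0$, and for $j \ge 1$,
\begin{align*}
\lambda_j (U\one)_j &= \E\, \frac{1}{1 + \epsilon Y_j} = 1 + \epsilon^2 G^\epsilon_{jj}, \\
\lambda_j (U\xi)_{jl} &= \E\, \frac{Y_l}{1 + \epsilon Y_j} = -\epsilon G^\epsilon_{jl}.
\end{align*}
The same formulas hold for $U'\one$ and $U'\xi'$.
So $U'g$ and $U$ agree on $\one$ and on the columns of $\xi$, which span $\R^k$.
Hence $U'A' = U'gA = UA$, as required.

\quad Finally, intersect the neighborhoods of $(\mu^0,\zeta^0,0)$ obtained for the finitely many independent families, and fix a small $\epsilon > 0$.
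As $(\mu,\zeta)$ varies near $(\mu^0,\zeta^0)$, the corresponding mixtures form the desired open set.
\end{proof}

%-------------------------------------------------------------------------------------------------
\section{Conclusion}
\label{sc6}

\quad We have found the least number of slates which determine a generic mixture of $k$ multinomial logits, and the least number which determine every mixture of two.
The first is $k+1$ or $k+2$, and the second is $n$ or $n+1$.
Our results concern exact choice probabilities, and we make no claim about sample complexity.

\quad Several questions remain open:
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
Can a generic $k$-MNL be computed from $\mathcal{O}(k)$ slates in time polynomial in $k$ and $n$?
Our proof leads to a polynomial system in $\mathcal{O}(k^2)$ unknowns, followed by linear algebra.
\item[(ii)]
How many more samples does the least number of slates require, compared with an unrestricted choice of slates?
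\item[(iii)]
How many solutions can $k+1$ slates leave when $\mu$ is unknown and the number is finite?
\item[(iv)]
Does Theorem \ref{thm:every} hold for $4 \le n \le 11$?
\end{enumerate}

\end{document}
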